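# When Does Complementarity Raise Sorting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when stronger complementarity between workers and jobs makes sorting more positive. Utility is transferable, types lie in intervals, output is continuous, and distributions have compact support. Along a continuous, open path of technologies with strictly rising complementarity, all optimal assignments rise in concordance order in every market if and only if no technology on the path has a *saddle*, a sign pattern involving three workers and three jobs. The proof shows that saddles are the only obstruction to solving finite assignment problems on a lattice. When output depends on a cost that increases with the skill gap on each side of zero, it is saddle-free exactly when that cost is convex and then concave on each side. This class contains both assortative and composite sorting.

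**JEL-Codes:** C61, C78, J01

## 1 Introduction

Becker (1973) showed that sorting is positive when types are complements and negative when they are substitutes. Between these cases, one expects more complementarity to produce more positive sorting. Anderson and Smith (2024) showed that this can fail with only three types. They restored the conclusion under sufficient conditions that allow complementarity to change sign only once across types.

Composite sorting, introduced by Boerma, Tsyvinski, Wang, and Zhang (2025), lies outside those conditions. With concave costs of skill gaps, types are complements at the diagonal and substitutes on both sides of it. This raises the general question: for which technologies does complementarity raise sorting?

We give a necessary and sufficient condition. Three workers and three jobs determine four adjacent rectangles of types. They form a *saddle* if types are strict substitutes on the southwest and northeast rectangles and strict complements on the other two.

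Our first result (Theorem 1) concerns the planning problem. Assignments do not form a lattice under the concordance order, so standard monotone methods do not apply. A lattice is obtained by admitting certain arrays with negative entries. We prove that a planner never gains from these arrays, in any finite market, if and only if the technology has no saddle. A test on three types thus governs markets of every size.

Our second result (Theorem 2) is the characterization of comparative statics. Between two continuous saddle-free technologies, a strict increase in complementarity raises every optimal assignment, for all compactly supported distributions. Conversely, this conclusion fails along every continuous path of strictly rising complementarity that passes through a saddle. Theorem 3 covers weak and ordinal increases under a strict form of the condition.

Our third result (Theorem 4) classifies continuous costs that increase with the skill gap on each side of zero. The saddle-free ones are exactly the S-shaped ones. They include convex costs, concave costs, and losses that are quadratic for small gaps and level off for large gaps.

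**Related Literature.** The closest paper is Anderson and Smith (2024). We use their formulation of the question, their representation of output through synergy, and their ordinal comparison of technologies. Our converse develops the mechanism of their three-type counterexample. Their single-crossing condition across types excludes saddles, but is not necessary for doing so. Boerma, Ottolini, and Tsyvinski (2025) study the different question of how earnings and allocations respond to technological change with multidimensional skills.

Optimal transport with concave costs on the line goes back to McCann (1999). Boerma, Tsyvinski, Wang, and Zhang (2025, Theorem 5) state that sorting rises under any increasing convex transformation that keeps the cost concave. A numerical example in Buklei (2026) already conflicts with that statement. We show that it fails for every pair of distinct strictly concave power costs (Proposition 2), and we supply a valid comparison (Corollary 2).

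Our signed arrays are discrete quasi-copulas (Genest et al., 1999; Perrone, Solus, and Uhler, 2019), which generalize alternating sign matrices. Their role as a lattice completion is due to Lascoux and Schützenberger (1996) and Nelsen and Úbeda-Flores (2005). Negative entries are also removed one at a time in the theory of keys of these matrices (Aval, 2008), where there is no output to preserve. Our contribution is to determine when the completion leaves maximal output unchanged. The step from there to monotonicity follows Topkis (1978).

## 2 Model

### 2.1 Environment

Worker skills $x$ and job difficulties $z$ lie in intervals $X$ and $Z$. A *technology* is a continuous output function $y:X\times Z\to\mathbb R$. A *market* consists of compactly supported distributions $F$ on $X$ and $G$ on $Z$. It is *finite* if both supports are finite.

We write $y(M)=\int y\,dM$ and denote a unit mass at $(x,z)$ by $\delta(x,z)$. For $p=(x,z)$ and $p'=(x',z')$, define the swap and its value by
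$$
S(p,p')=\delta(x,z)+\delta(x',z')-\delta(x,z')-\delta(x',z),\qquad \Delta(p,p')=y\big(S(p,p')\big).
$$
When $x<x'$ and $z<z'$, the number $\Delta(p,p')$ is the *synergy* of the rectangle $[x,x']\times[z,z']$. A function is supermodular if all its synergies are nonnegative, and strictly supermodular if they are all positive. Complementarity rises from $y$ to $\hat y$ when $\hat y-y$ is supermodular.

### 2.2 Planning Problem

An *assignment* is a probability measure $\pi$ with marginals $F$ and $G$. It is optimal if it maximizes $y(\pi)$. We denote its shortfall from maximal output by $L_y(\pi)$. Wages $w$ and firm values $v$ solve the dual problem of minimizing $\int w\,dF+\int v\,dG$ subject to $w(x)+v(z)\ge y(x,z)$.

Let $C_\pi$ be the joint distribution function of $\pi$. The *concordance order* is defined by $\pi\preceq\hat\pi$ if $C_\pi\le C_{\hat\pi}$ everywhere (Tchen, 1980).

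**Definition 1.** *Sorting rises* from $y$ to $\hat y$ if, in every market, $\pi\preceq\hat\pi$ for every $\pi$ that is optimal for $y$ and every $\hat\pi$ that is optimal for $\hat y$.

## 3 Saddles

This section uses three types to introduce our condition. Take workers $x_1<x_2<x_3$ and jobs $z_1<z_2<z_3$, and count each with mass one. The *center* is $q=(x_2,z_2)$. The *corners* are the points $(x_i,z_j)$ with $i,j\in\{1,3\}$.

**Definition 2.** These types form a *saddle* if $\Delta(q,e)<0$ at all four corners $e$. A technology is *saddle-free* if it has no saddle. It is *strictly saddle-free* if every such choice of types has a corner with $\Delta(q,e)>0$.

At a saddle, the middle pair gains from exchanging partners with each of the four extreme pairs. For example, the technology $\max(x^2z,xz^2)$ of Kremer and Maskin (1996) has a saddle at types $4,5,6$.

**The Cross.** Consider the signed measure
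$$
A=\delta(x_1,z_2)+\delta(x_3,z_2)+\delta(x_2,z_1)+\delta(x_2,z_3)-\delta(x_2,z_2).
$$
It has the marginals of an assignment. Four of the six one-to-one assignments are $\pi_e=A+S(q,e)$, one for each corner. The other two are $A+S(q,e)+S(q,e')$, where $e$ and $e'$ are opposite corners.

At a saddle, therefore, $A$ produces more than every assignment. The optimal one-to-one assignments are the $\pi_e$ with the largest $\Delta(q,e)$. Their distribution functions are:

| Corner $e$ | $C(x_1,z_1)$ | $C(x_1,z_2)$ | $C(x_2,z_1)$ | $C(x_2,z_2)$ |
|---|---|---|---|---|
| Southwest $(x_1,z_1)$ | 1 | 1 | 1 | 1 |
| Northeast $(x_3,z_3)$ | 0 | 1 | 1 | 2 |
| Northwest $(x_1,z_3)$ | 0 | 0 | 1 | 1 |
| Southeast $(x_3,z_1)$ | 0 | 1 | 0 | 1 |

Assignments at opposite corners are not ordered. Technological change that moves the optimum from one to the other does not raise sorting.

**Saddle-Free Technologies.** A saddle requires $y(\cdot,z_3)-y(\cdot,z_2)$ to be larger at $x_2$ than at both $x_1$ and $x_3$. It also requires $y(\cdot,z_2)-y(\cdot,z_1)$ to be smaller at $x_2$ than at both. Hence $y$ is saddle-free if the increments $y(\cdot,z')-y(\cdot,z)$, for $z<z'$, are all quasi-convex or all quasi-concave.

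This covers synergy that crosses zero in a fixed direction as rectangles move northeast, as in Anderson and Smith (2024). In fact, single crossing on one side of the market is enough.

Synergy may also change sign many times. If $y_{xz}=f(x)+g(z)$, the synergies per unit of area on the southwest and northeast rectangles have the same sum as those on the other two. This excludes saddles for all continuous $f$ and $g$.

## 4 Characterizing Optimal Sorting

We now show that if no cross beats the assignments in its own market, then no larger signed array does.

Fix finitely many types. A *column* consists of the points with a given worker type, and a *row* of those with a given job type.

**Definition 3.** A *quasi-assignment* is a signed measure that gives nonnegative mass to every initial segment and every final segment of each row and column.

Let the ordered types $x_1,\dots,x_n$ and $z_1,\dots,z_m$ have masses $f_i$ and $g_j$. Let $C_{ij}$ be the distribution function of a signed measure $M$ with these marginals, with $C_{0j}=C_{i0}=0$. Then $M$ is a quasi-assignment exactly when
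$$
0\le C_{ij}-C_{i-1,j}\le f_i,\qquad 0\le C_{ij}-C_{i,j-1}\le g_j. \tag{1}
$$
These inequalities are preserved by pointwise maxima, pointwise minima, and the addition of constants. The marginals fix $C$ on the boundary of the grid. Quasi-assignments with given marginals thus form a lattice.

Summation by parts gives
$$
y(M)=\text{constant}+\sum_{i<n,\ j<m}s_{ij}C_{ij}, \tag{2}
$$
where $s_{ij}$ is the synergy of $[x_i,x_{i+1}]\times[z_j,z_{j+1}]$. The constant depends only on $y$ and the marginals.

**Theorem 1.** *Characterization by Three Types.* A technology is saddle-free if and only if, in every finite market, some assignment maximizes output among all quasi-assignments with the same marginals. If the technology is strictly saddle-free, every maximizer is an assignment.

The proof is in Appendix A.1 and does not use continuity. The difficulty is that a swap which removes one negative entry can remove a positive entry that another negative entry needs. We first use wages to reduce the problem to a chain of crosses. We then show that the crosses in a chain cannot all obstruct one another.

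The theorem also restricts wages.

**Corollary 1.** *Single-Dipped Losses.* Let $y$ be saddle-free, and let $(w,v)$ solve the dual problem in a finite market. On the types in that market,
$$w(x)+v(z)-y(x,z)=U(x,z)+V(x,z),$$
where each $U(x,\cdot)$ and each $V(\cdot,z)$ weakly decreases to zero and then weakly increases.

*Proof.* The left side is nonnegative. By Theorem 1, it has a nonnegative integral against every quasi-assignment. Farkas' lemma expresses it as a nonnegative combination of indicators of initial and final segments. Collect the column segments in $U$ and the row segments in $V$. Every row and column contains a matched pair, at which both functions vanish. This gives the stated shape. ∎

## 5 Comparative Statics

A continuous supermodular function defines a measure that gives each rectangle its synergy. We call this its *synergy measure*.

**Theorem 2.** *Comparative Statics of Sorting.*

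(a) Let $y$ and $\hat y$ be saddle-free, and let $\hat y-y$ be supermodular with synergy measure $\mu$. In every market, any two assignments satisfy
$$
\int\big(C_\pi-C_{\hat\pi}\big)_+\,d\mu\ \le\ L_y(\pi)+L_{\hat y}(\hat\pi). \tag{3}
$$
If $\hat y-y$ is strictly supermodular, sorting rises from $y$ to $\hat y$.

(b) Let $y_\theta$ be technologies indexed by an open interval and pointwise continuous in $\theta$. Suppose $y_{\theta'}-y_\theta$ is strictly supermodular whenever $\theta<\theta'$. Then sorting rises from $y_\theta$ to $y_{\theta'}$ for all $\theta<\theta'$ if and only if every $y_\theta$ is saddle-free.

The proof is in Appendix A.2. Part (a) needs neither unique optima nor a saddle-free path between the two technologies. Inequality (3) also applies to inefficient assignments, where it bounds any reversal of sorting by the output lost.

The converse in part (b) uses a market with several optimal assignments at one parameter value. If we may choose the direction of technological change, the failure also occurs with unique optima.

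**Proposition 1.** *Failure with Unique Assignments.* Suppose $y$ has a saddle. There is a market with three workers and three jobs, and there are technologies $y'$ and $y''$ arbitrarily close to $y$ on compact sets, such that $y''-y'$ is strictly supermodular and the two optimal assignments are unique and not ordered.

**Ordinal Increases.** Following Anderson and Smith (2024), say that *summed synergy is upcrossing* from $y$ to $\hat y$ if every finite family of non-overlapping rectangles with nonnegative (positive) total synergy under $y$ has nonnegative (positive) total synergy under $\hat y$. This holds whenever $\hat y-\lambda y$ is supermodular for some $\lambda>0$.

**Theorem 3.** *Ordinal Comparative Statics.* Let $y$ and $\hat y$ be strictly saddle-free, with summed synergy upcrossing. In every market, each optimal assignment for $y$ lies below an optimal assignment for $\hat y$, and each optimal assignment for $\hat y$ lies above one for $y$. In a finite market, if $\pi$ and $\hat\pi$ are optimal for $y$ and $\hat y$, then $\min(C_\pi,C_{\hat\pi})$ and $\max(C_\pi,C_{\hat\pi})$ describe optimal assignments for $y$ and $\hat y$, respectively.

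The proof is in Appendix A.3. Taking $\hat y=y$ shows that, for a strictly saddle-free technology, the optimal assignments of a finite market form a lattice.

## 6 Costs of Skill Gaps

We now take $X=Z=\mathbb R$ and
$$
y(x,z)=\alpha(x)+\beta(z)-c(x-z). \tag{4}
$$
All three functions are continuous. The cost $c$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

**Definition 4.** The cost is *S-shaped* if each of $d\mapsto c(d)$ and $d\mapsto c(-d)$, for $d\ge0$, is convex up to some threshold in $[0,\infty]$ and concave beyond it. It is *strictly S-shaped* if the convexity and concavity are strict.

Infinite thresholds give Becker's positive sorting, and zero thresholds give composite sorting. Intermediate thresholds arise when firms mitigate only large gaps. For example, with $0<\eta<1$,
$$
c(d)=\min_{0<\gamma\le1}\Big\{\gamma d^2+\frac{\gamma^{-\eta}-1}{\eta}\Big\}
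$$
is quadratic for $|d|\le1$ and strictly concave in $|d|$ beyond.

**Theorem 4.** *Characterization of Costs of Skill Gaps.* Technology (4) is saddle-free if and only if $c$ is S-shaped. It is strictly saddle-free if $c$ is strictly S-shaped.

The proof is in Appendix A.4. Since $-g(x-z)$ is (strictly) supermodular for (strictly) convex $g$, Theorems 2 to 4 give the following comparison.

**Corollary 2.** *Comparative Statics with Skill Gaps.* Let $c$ and $\hat c$ be S-shaped. If $\hat c-\lambda c$ is strictly convex for some $\lambda>0$, sorting rises from $c$ to $\hat c$. If both costs are strictly S-shaped and $\hat c-\lambda c$ is convex, the conclusions of Theorem 3 hold.

In a given market, convexity is needed only on an interval containing all possible gaps. For instance, the cost $\sigma^2(1-e^{-d^2/2\sigma^2})$ has second derivative $(1-u)e^{-u/2}$, where $u=d^2/\sigma^2$. This expression decreases in $u$ on $[0,3]$. Raising $\sigma$ therefore raises sorting whenever all gaps are at most $\sqrt3\,\sigma$, although supermodularity fails beyond $\sigma$.

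**Discussion.** Corollary 2 compares costs additively, as Ross (1981) compares risk aversion. Composing the cost with a convex function is not enough.

**Proposition 2.** *Power Costs Are Not Ordered.* For any $0<\zeta<\hat\zeta<1$, there is a finite market in which positive sorting is the unique optimum for the cost $|d|^\zeta$ and is not optimal for the cost $|d|^{\hat\zeta}$.

The proof is in Appendix A.5. Positive sorting is the largest assignment, so sorting in this market strictly falls under the convex transformation $t\mapsto t^{\hat\zeta/\zeta}$. Theorem 5 of Boerma, Tsyvinski, Wang, and Zhang (2025) therefore does not hold as stated. Its proof tests positive sorting through exchanges between two pairs, while longer cycles can be decisive.

## 7 Conclusion

For continuous technologies with one-dimensional types, saddles are the only obstruction to sorting rising with strict increases in complementarity. Without them, the planner can work on a lattice at no change in maximal output. For monotone costs of skill gaps, the condition selects exactly the S-shaped costs, so assortative and composite sorting share one theory of comparative statics.

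## A Proofs

### A.1 Proof of Theorem 1

The cross in Section 3 proves necessity. For sufficiency, fix a finite grid and a saddle-free $y$ on it. We allow arbitrary total mass.

A quasi-assignment is *dominated* if some nonnegative measure with the same marginals has weakly higher output. Quasi-assignments form a rational polyhedral cone, and domination is preserved by nonnegative combinations. It therefore suffices to show that integer quasi-assignments are dominated.

#### A.1.1 Chains

In this subsection, subscripts do not indicate the order of types. A *chain* with $k$ centers is a measure
$$
M=\sum_{i=0}^k\delta(x_{i+1},z_i)+\sum_{i=1}^k\big(\delta(a_i,z_i)+\delta(x_i,b_i)-\delta(x_i,z_i)\big),
$$
where $x_i$ lies in the open interval $I_i$ with endpoints $a_i$ and $x_{i+1}$, and $z_i$ lies in the open interval $J_i$ with endpoints $z_{i-1}$ and $b_i$. Its centers are $q_i=(x_i,z_i)$.

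Treat rows and columns with different labels as separate, even if their types coincide. Each then holds either one positive unit or a *triple*, meaning a negative unit weakly between two positive units. Any measure whose units can be grouped in this way, both by rows and by columns, is a quasi-assignment.

**Lemma 1.** *Reduction of Chains.* Let $k\ge1$. If every integer quasi-assignment with negative mass less than $k$ is dominated, then every chain with $k$ centers is dominated.

*Proof.* Suppose a chain $M$ with $k$ centers is not dominated. Then it has no *reduction*, by which we mean a combination of swaps with nonnegative total value that leaves a quasi-assignment with at most $k-1$ negative units.

Call a point $e$ *good for $i$* if $\Delta(q_i,e)\ge0$, and *bad for $i$* otherwise. Since there is no saddle, every rectangle with $q_i$ in its interior has a corner that is good for $i$.

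**Step 1: Blocked corners.** Let $(u,t)$ be a corner of $I_i\times J_i$. Adding $S(q_i,(u,t))$ removes the negative unit at $q_i$ and replaces the positive units at $(u,z_i)$ and $(x_i,t)$ by one at $(u,t)$. This can destroy another triple in only two ways:

- The corner is *blocked behind* if $i>1$, $t=z_{i-1}$, and $x_{i-1}$ lies strictly between $x_i$ and $u$.
- It is *blocked ahead* if $i<k$, $u=x_{i+1}$, and $z_{i+1}$ lies strictly between $z_i$ and $t$.

Since there is no reduction, every good corner is blocked.

We prove the following statements by induction on $i$.

$(\mathrm A_i)$ There is an endpoint $t_i$ of $J_i$ such that $(x_{i+1},t_i)$ is good for $i$, is blocked ahead, and is not blocked behind.

$(\mathrm B_i)$ If $x_i\in I_{i+1}$, then $(x_i,z_i)$ and $(x_i,b_{i+1})$ are both bad for $i+1$.

Statement $(\mathrm A_k)$ is impossible, so this induction proves the lemma.

**Step 2: Proof of $(\mathrm A_i)$.** If $i=1$ or $x_{i-1}\notin I_i$, no corner is blocked behind. Some corner is good, and it must be blocked ahead.

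Otherwise, let $u$ be the endpoint of $I_i$ on the opposite side of $x_i$ from $x_{i-1}$. The rectangle with corners $\{x_{i-1},u\}\times\{z_{i-1},b_i\}$ surrounds $q_i$. By $(\mathrm B_{i-1})$, its two corners at $x_{i-1}$ are bad. Hence one of its corners at $u$ is good. That corner is not blocked behind, so it is blocked ahead and $u=x_{i+1}$.

This proves $(\mathrm A_i)$. It also shows that, in both cases, neither corner at $x_{i+1}$ is blocked behind.

Let $t_i'$ be the endpoint of $J_i$ other than $t_i$. Since $z_{i+1}$ lies between $z_i$ and $t_i$,
$$
t_i',\ z_i,\ z_{i+1},\ b_{i+1}\quad\text{is a strictly monotone sequence.} \tag{A.1}
$$

**Step 3: The first point in $(\mathrm B_i)$.** Suppose $x_i\in I_{i+1}$. By $(\mathrm A_i)$, also $z_{i+1}\in J_i$. Adding $S(q_i,q_{i+1})$ removes both centers and the positive unit at $(x_{i+1},z_i)$. It creates one negative unit at $(x_i,z_{i+1})$. This unit forms a triple in its row because $x_i\in I_{i+1}$, and in its column because $z_{i+1}\in J_i$. As there is no reduction,
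$$
\Delta(q_i,q_{i+1})<0. \tag{A.2}
$$

**Step 4: The second point in $(\mathrm B_i)$.** Write $b=b_{i+1}$, and suppose $(x_i,b)$ is good for $i+1$. Then (A.2) gives
$$
\Delta\big(q_i,(x_{i+1},b)\big)=\Delta(q_i,q_{i+1})-\Delta\big(q_{i+1},(x_i,b)\big)<0.
$$
The corner $(x_{i+1},t_i')$ is not blocked in either direction, so it is also bad for $i$.

Next consider the corner $(a_i,t_i')$, which is not blocked ahead.

- If it is not blocked behind, set $a=a_i$.
- If it is blocked behind, then $x_{i-1}$ lies between $a_i$ and $x_i$, and $t_i'=z_{i-1}$. Set $a=x_{i-1}$.

The point $(a,t_i')$ is bad for $i$, by Step 1 in the first case and by $(\mathrm B_{i-1})$ in the second. The rectangle with corners $\{a,x_{i+1}\}\times\{t_i',b\}$ thus surrounds $q_i$ and has three bad corners. Therefore $(a,b)$ is good for $i$, and
$$
\begin{aligned}
T&=S\big(q_i,(a,b)\big)-S\big(q_i,(x_{i+1},b)\big)+S\big(q_i,(x_{i+1},t_i)\big)\\
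&=\delta(x_i,z_i)+\delta(a,b)+\delta(x_{i+1},t_i)-\delta(a,z_i)-\delta(x_{i+1},b)-\delta(x_i,t_i)
\end{aligned}
$$
has positive value. We obtain a reduction in each case.

*First case.* Adding $T$ removes $q_i$ and creates no negative unit. Column $x_{i+1}$ has positive units at $z_i$ and $t_i$, with its negative unit at $z_{i+1}$ between them. In row $t_i$, a positive unit moves from $x_i$ to $x_{i+1}$. This preserves any triple there, since $(x_{i+1},t_i)$ is not blocked behind. Every other affected row or column holds one positive unit.

*Second case.* Here $t_i=b_i$. Add $T+S(q_{i-1},(x_i,t_{i-1}))$, which has positive value by $(\mathrm A_{i-1})$. This removes $q_{i-1}$ and $q_i$ and creates one negative unit at $(x_{i-1},z_i)$. The affected triples are valid:

- Row $z_i$ has positive units at $a_i$ and $x_{i+1}$, and $x_{i-1}\in I_i$.
- Column $x_{i-1}$ has positive units at $t_{i-1}'$ and $b$. The sequence $t_{i-1}',z_{i-1},z_i,b$ is monotone, by (A.1) at $i-1$ and $i$ together with $t_i'=z_{i-1}$.
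- Column $x_{i+1}$ is as in the first case.
- Any triple in row $t_{i-1}$ is preserved, since the corner in $(\mathrm A_{i-1})$ is not blocked behind.

Every other affected row or column holds one positive unit.

Both cases contradict the absence of a reduction. This proves $(\mathrm B_i)$. ∎

#### A.1.2 General Quasi-Assignments

Suppose some integer quasi-assignment is not dominated. Choose one, $M$, with the smallest negative mass $k\ge1$ and, subject to that, the smallest total mass. By this choice and Lemma 1, all chains with at most $k$ centers are dominated.

Let $x^*$ and $z^*$ be the highest types with positive marginal mass. A row or column with zero marginal mass vanishes identically. The condition on final segments then shows that $M\ge0$ on column $x^*$ and row $z^*$. Write the marginals of $M$ as $\nu+\nu^*$, where $\nu^*$ consists of one worker $x^*$ and one job $z^*$.

**Step 1: Common wages.** For $t\in[0,1]$, let $W(t)$ be maximal output over nonnegative measures with marginals $\nu+t\nu^*$. This function is concave. The feasible pairs of a measure and a value of $t$ form a polytope with a totally unimodular constraint matrix and integer data. Its vertices thus have $t\in\{0,1\}$, so $W(t)\le(1-t)W(0)+tW(1)$. Hence $W$ is affine.

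A dual solution $(w,v)$ at $t=1/2$ is therefore also optimal at $t=0$ and $t=1$. Put $r(x,z)=w(x)+v(z)-y(x,z)\ge0$, and let $\sigma$ be an integer optimal assignment at $t=0$. Then:

- $r=0$ on the support of $\sigma$;
- $r(M)=W(1)-y(M)<0$;
- $r(N)\ge0$ for every dominated quasi-assignment $N$.

**Step 2: Extracting a path.** Split the positive and negative parts of $M-\sigma$ into unit masses. In each row other than $z^*$, pair the $j$th positive unit from the left with the $j$th negative unit. On any initial segment, the nonzero contributions of these pairs all have the same sign. In row $z^*$, pair opposite units arbitrarily, leaving one positive unit unpaired. Do the same for columns, with column $x^*$ as the exception.

The pairings organize the units into cycles and one path. The path starts at the unit with no row partner, alternates between column and row pairs, and ends at the unit with no column partner. It may consist of a single unit. Let $P$ be its signed sum, which has marginals $\nu^*$.

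The measure $M-P$ equals $\sigma$ plus the cycles, so each of its entries lies between the corresponding entries of $\sigma$ and $M$. It is therefore nonnegative on row $z^*$ and column $x^*$, and its negative mass is at most $k$. In every other row or column, it adds a subset of the pairs to $\sigma$. Its initial sums thus lie between those of $\sigma$ and $M$, and its total equals theirs.

Hence $M-P$ is a quasi-assignment with smaller total mass than $M$. By minimality it is dominated, and $r(M-P)\ge0$.

**Step 3: Completing the path to chains.** Delete from the path all negative units located in the support of $\sigma$. This does not change $r(P)$. The remaining pieces start and end with positive units. Every remaining negative unit lies at a point $q=(x,z)$ with $\sigma(q)=0$ and $M(q)<0$. There are at most $k$ of them, and none lies in row $z^*$ or column $x^*$.

Suppose the row partner of such a unit lies to its left. Then $M-\sigma$ has positive mass on the part of the row strictly left of $x$. The mass of $M$ on that part is at most the common row total. So $\sigma$ has mass at or to the right of $x$, and hence strictly to its right.

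By symmetry, $q$ always lies strictly between its row partner and a point in the support of $\sigma$. The same holds in its column. Add a positive unit at each of these two points, for every remaining negative unit. Each piece becomes a chain with at most $k$ centers, and its integral of $r$ is unchanged. These chains are dominated, so $r(P)\ge0$.

We conclude that $r(M)=r(M-P)+r(P)\ge0$, a contradiction.

**The strict case.** Let $y$ be strictly saddle-free, and suppose an optimal quasi-assignment has $M(p)<0$. Lower $y(p)$ slightly. The technology remains saddle-free on the finite grid. The output of $M$ strictly rises, while that of every assignment weakly falls. This contradicts what we just proved. ∎

### A.2 Proofs of Theorem 2 and Proposition 1

**Part (a).** First take a finite market, and set $D=(C_\pi-C_{\hat\pi})_+$. By (1), both $C_\pi-D=\min(C_\pi,C_{\hat\pi})$ and $C_{\hat\pi}+D=\max(C_\pi,C_{\hat\pi})$ describe quasi-assignments. Theorem 1 and (2) give
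$$
-\sum s_{ij}D_{ij}\le L_y(\pi),\qquad \sum\hat s_{ij}D_{ij}\le L_{\hat y}(\hat\pi).
$$
Adding these inequalities proves (3).

For a general market, enclose the supports in a compact rectangle, and round all types up to a grid whose mesh tends to zero. Rounding preserves distribution functions at grid points. Every assignment of the rounded market is the image of an assignment of the original market, obtained by taking products of conditional distributions within cells. By uniform continuity, the two losses converge to $L_y(\pi)$ and $L_{\hat y}(\hat\pi)$.

The left side of the finite inequality is the $\mu$-integral of $D$ evaluated at the lower left point of each cell. The function $D$ is continuous off the countably many lines through atoms of $F$ or $G$. These lines are $\mu$-null because $\hat y-y$ is continuous. Bounded convergence gives (3).

For optimal assignments, the right side of (3) is zero. If $\hat y-y$ is strictly supermodular, $\mu$ gives positive mass to every nondegenerate rectangle. Since $D$ is right-continuous and vanishes on the upper edges of the enclosing rectangle, it vanishes everywhere.

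**Lemma 2.** *Balancing a Saddle.* If a technology has a saddle, it has one at which two opposite corners both maximize $\Delta(q,\cdot)$ among the four corners.

*Proof.* Let $-\eta<0$ be the largest corner value, attained at $(x_i,z_j)$. Move $z_{4-j}$ toward $z_2$. Both corner values in that row tend to zero. Stop the first time that one of them equals $-\eta$. If it is the corner opposite $(x_i,z_j)$, we are done.

Otherwise, both corners at $x_i$ have value $-\eta$. Move $x_{4-i}$ toward $x_2$ until one of its corners first has value $-\eta$. That corner is opposite a corner at $x_i$. Throughout, all four values are at most $-\eta$. ∎

**Part (b).** Sufficiency follows from part (a). Suppose $y_\theta$ has a saddle, and take the market with equal masses on the types from Lemma 2. These types remain a saddle for nearby parameter values. Raising $\theta$ increases the southwest and northeast values of $\Delta(q,\cdot)$ and decreases the other two.

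If the southwest and northeast corners tie for the maximum, one of their assignments is optimal at a slightly higher parameter. The other is optimal at $\theta$, and the two are not ordered. If the northwest and southeast corners tie, the same argument applies at a slightly lower parameter. ∎

**Proposition 1.** Use the market from Lemma 2. By choosing positive cross-derivatives, construct smooth strictly supermodular functions $g$ and $h$ whose synergies on the two tied rectangles are $(2,1)$ and $(1,3)$, respectively.

For a southwest–northeast tie, set $y'=y+\varepsilon g$ and $y''=y+\varepsilon(g+h)$. For the other tie, set $y'=y-\varepsilon(g+h)$ and $y''=y-\varepsilon g$. For small $\varepsilon>0$, the two technologies have unique optima at opposite corners, and $y''-y'=\varepsilon h$. ∎

### A.3 Proof of Theorem 3

Take a finite market with optimal distribution functions $C$ and $\hat C$. For $t\ge0$, let $K_t=\{(i,j):C_{ij}-\hat C_{ij}>t\}$. This set avoids the boundary of the grid. For small $\varepsilon>0$,
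$$
\begin{aligned}
C-\varepsilon\mathbf 1_{K_t}&=\max\big(C-\varepsilon,\min(C,\hat C+t)\big),\\
\hat C+\varepsilon\mathbf 1_{K_t}&=\min\big(\hat C+\varepsilon,\max(\hat C,C-t)\big).
\end{aligned}
$$
Both functions satisfy (1) and have the correct marginals. Theorem 1 and (2) imply
$$\sum_{K_t}s_{ij}\ \ge\ 0\ \ge\ \sum_{K_t}\hat s_{ij}.$$
Since summed synergy is upcrossing, both sums are zero.

Integrating over $t$ shows that $\min(C,\hat C)$ is optimal for $y$ and $\max(C,\hat C)$ is optimal for $\hat y$. By the strict case of Theorem 1, both describe assignments.

For general markets we use two standard facts about continuous output on compact sets (Villani, 2009, Theorems 5.10 and 5.20). A probability measure concentrated on the support of an optimal assignment is optimal for its own marginals. A weak limit of optimal assignments is optimal for the limiting marginals.

Approximate an optimal $\pi$ weakly by finitely supported measures $\pi_n$ on its support. The finite case gives $\hat\pi_n\succeq\pi_n$ that are optimal for $\hat y$. A subsequence converges to an optimal $\hat\pi$. The order passes to the limit at continuity points, and then everywhere by right-continuity. The other direction is symmetric. ∎

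### A.4 Proof of Theorem 4

**Sufficiency.** Fix three workers and three jobs. Reflecting both types if necessary, assume $d=x_2-z_2\ge0$. Put $b=z_2-z_1>0$ and $h(t)=c(t+b)-c(t)$. Then
$$
\Delta\big(q,(x,z_1)\big)=h(d)-h(x-z_2).
$$
Let $c_+(t)=c(\max(t,0))$ and $h_+(t)=c_+(t+b)-c_+(t)$. Since $c-c_+$ is nonincreasing, $h\le h_+$, with equality on $[0,\infty)$.

Let $\rho$ be the threshold for positive gaps. The function $c_+$ is convex on $(-\infty,\rho]$ and concave on $[\rho,\infty)$. Thus $h_+$ is nondecreasing up to $\rho-b$, concave on $[\rho-b,\rho]$, and nonincreasing beyond $\rho$. If $\rho=\infty$, it is nondecreasing throughout. In either case it is quasi-concave, so
$$
h(d)=h_+(d)\ \ge\ \min_{i=1,3}h_+(x_i-z_2)\ \ge\ \min_{i=1,3}h(x_i-z_2). \tag{A.3}
$$
Hence some corner has nonnegative value.

If $c$ is strictly S-shaped, $h_+$ is constant up to $-b$. After that point it strictly increases and then strictly decreases, where either part may be absent. As $d>-b$, the first inequality in (A.3) is strict.

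**Necessity.** Suppose, without loss of generality, that $c$ is not convex and then concave on $[0,\infty)$. We claim that there are successive non-overlapping intervals $[l_i,u_i]\subset[0,\infty)$, for $i=1,2,3$, whose chord slopes satisfy $m_1>m_2<m_3$.

Suppose not, and let $\rho$ be the supremum of the $t$ for which $c$ is convex on $[0,t]$. For any $\rho'>\rho$, two successive intervals in $[0,\rho']$ have slopes $m_1>m_2$. Take two successive intervals beyond $\rho'$, with slopes $m_3$ and $m_4$. The absence of the pattern gives $m_3\le m_2<m_1$ and then $m_4\le m_3$. By continuity, $c$ is concave on $[\rho,\infty)$, a contradiction. This proves the claim.

Choose $\lambda\in(m_2,\min(m_1,m_3))$, so that $\lambda>0$, and put $\psi(t)=c(t)-\lambda t$. On a fixed compact interval, the maximum of $\psi$ is convex in $\lambda$ and has a kink whenever the maximizer is not unique. The analogous statement holds for the minimum. After excluding countably many $\lambda$, both extrema are uniquely attained on every interval with rational endpoints. All local extrema of $\psi$ are then strict.

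Let $d$ maximize $\psi$ on $[l_1,u_2]$. Let $d_-$ minimize it on $[-1,d]$, and let $d_+$ minimize it on $[d,u_3]$. The slope inequalities and $\psi(-1)>\psi(0)$ show that all three points are interior.

Take workers $d_-<d<d_+$ and jobs $-\varepsilon<0<\varepsilon$. For small $\varepsilon$, each corner satisfies
$$
\Delta\big((d,0),(x,z)\big)=\big[\psi(d-z)-\psi(d)\big]+\big[\psi(x)-\psi(x-z)\big]<0.
$$
These types form a saddle. ∎

### A.5 Proof of Proposition 2

For an integer $N\ge2$, choose $0<a<b$ such that
$$
Nb+(N-1)a=1,\qquad Nb^\zeta-(N-1)a^\zeta=1.
$$
Such values exist. Along the first equation, the left side of the second exceeds one at $a=0$ and is below one at $a=b$. Put $\kappa=b^\zeta-a^\zeta$, so that $b^\zeta+(N-1)\kappa=1$.

For an integer $K\ge1$, place a worker at $0$ and a job at $2K+1$. In each block $[2\ell-1,2\ell]$, for $\ell=1,\dots,K$, place job $j$ at $2\ell-1+j(a+b)$ and worker $j$ at distance $b$ to its right, for $j=0,\dots,N-1$. All masses are equal. Positive sorting pairs each worker with the next job to the right.

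**Cost $|d|^\zeta$.** In each block, let $\phi=j\kappa$ at job $j$ and $\phi=j\kappa+b^\zeta$ at worker $j$. Set $\phi(0)=1$ and $\phi(2K+1)=0$, and regard these two points as separate blocks. We verify that $\phi(x)-\phi(z)\le|x-z|^\zeta$.

- Across blocks, the left side is at most one and the distance is at least one.
- Within a block, if the job is to the right of the worker, the left side is at most $a^\zeta$ and the distance is at least $a$.
- For worker $j$ and job $j-i$, with $i\ge0$, we need $b^\zeta+i\kappa\le(b+i(a+b))^\zeta$. The right side is concave in $i$, and equality holds at $i=0$ and $i=N-1$.

Among the jobs to the right of a worker, equality holds exactly for the next one. By duality, positive sorting is optimal, and no optimal assignment gives any worker a higher job than positive sorting does. Positive sorting is therefore the unique optimum.

**Cost $|d|^{\hat\zeta}$.** Pair the worker at $0$ with the job at $2K+1$, and pair worker $j$ with job $j$ in each block. Counting each pair with mass one, the cost relative to positive sorting is
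$$
(2K+1)^{\hat\zeta}-(K+1)+K\big(Nb^{\hat\zeta}-(N-1)a^{\hat\zeta}\big). \tag{A.4}
$$
The mean value theorem gives $b^{\hat\zeta}-a^{\hat\zeta}\le(\hat\zeta/\zeta)\,b^{\hat\zeta-\zeta}\kappa$. Hence
$$
Nb^{\hat\zeta}-(N-1)a^{\hat\zeta}\ \le\ \frac{\hat\zeta}{\zeta}\,b^{\hat\zeta-\zeta}\big(b^\zeta+(N-1)\kappa\big)\ \le\ \frac{\hat\zeta}{\zeta}\,N^{\zeta-\hat\zeta}.
$$
Choose $N$ so that this bound is at most $1/2$. Since $\hat\zeta<1$, expression (A.4) is negative for large $K$, and positive sorting is not optimal. ∎
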